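# Age Aware Fetching and Broadcast over Erasure Channels: Competitive Policies and an Approximation Scheme for Bounded Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor cloud service provider (SCSP) pays to fetch a content and broadcast it to $N$ heterogeneous users. It also pays an age cost when a requesting user holds a stale copy. Koley et al. studied this problem on a reliable channel and left channel failures, power control and multiple sensors open. We let each broadcast reach a random subset of the users, independently across broadcasts, so the state contains $N$ separate ages.

For i.i.d. requests, known statistics, acknowledgments and success probabilities bounded away from zero, we give a policy within a factor $1+\varepsilon$ of the optimal average cost. For fixed $\varepsilon$, its average work per slot is polynomial in $N$. If retransmissions within a slot are allowed, this holds for every nondecreasing age cost and any fixed number $M$ of power levels or sensors with fixed prices. With one broadcast per slot, it holds for $M=1$ and additive costs under a mild growth condition, and the work is linear in $N$ for costs of fixed polynomial degree.

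For arbitrary requests, with retransmissions and acknowledgments but unknown channel statistics, we show that the optimal competitive ratio is exactly $M+1$. We also show that the Whittle index policy proposed for the reliable channel is not asymptotically optimal.

## I. Introduction

In a Sensing-as-a-Service system, an SCSP buys measurements from a sensor and distributes them to users on demand. One broadcast serves many users, so the SCSP must weigh a shared fetching cost against the age costs of the whole population.

Koley, Krishna, Singh and Mahendran [1] posed this problem as an average cost Markov decision process (MDP) on a reliable channel. Their exact algorithm for heterogeneous users is exponential in $N$. They therefore proposed a linear time rule that adds up the users' Whittle indices, and argued from simulations that it is asymptotically optimal.

Packet loss changes the problem. On a reliable channel all users share one age, and every broadcast restarts the system. On a lossy channel the ages separate, and the value of a broadcast depends on who missed the earlier ones. Since all users share one action, the problem does not split into per user problems. We ask whether a policy of low complexity can still be provably close to optimal.

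### A. Related work

Tseng and Hsu [2] and Liu et al. [3] give competitive policies for one user whose ON/OFF channel state is seen before transmitting. Hsu [4] treats broadcast with power control and linear age costs, assuming that the highest power reaches every user. The channels in these works are adversarial, so their results and ours are incomparable. In our model no action need be certain to reach anybody.

Multicast of updates is also studied in [5], for two users in [6], and with rateless codes in [7]. Kenyon et al. [8] give an approximation scheme for broadcasting many messages on reliable channels. We know of no earlier approximation scheme for a shared, costly broadcast with heterogeneous losses. Nor do we know of a constant factor guarantee for it with general age costs.

The break-even rule and the ratios $2$ and $e/(e-1)$ are classical for ski rental and TCP acknowledgment [9]–[11]. See [12] for general delay costs. Service in those problems always succeeds. What we add is a coupling that compares two adaptive policies with random outcomes.

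We borrow three further tools. Our planner is the multilevel method of Beck et al. [13], which improves on sparse sampling [14]. Randomly turning many small costs into a few large ones is familiar from rent-or-buy problems [15]. Charging an idle slot for the future cost that it makes unavoidable follows the accounting of Levi et al. [16] for capacitated inventories.

### B. Our Contributions

1. For i.i.d. requests and known statistics, we give a $(1+\varepsilon)$-optimal policy (Theorem 3). Its work is polynomial in $N$ when $\varepsilon$, the list of prices and a lower bound on the success probabilities are fixed. Age costs need not be additive, and losses may be correlated across users. Retransmissions within a slot are allowed.
2. For arbitrary requests, a break-even policy that uses no statistics is $(M+1)$-competitive. No policy without channel statistics does better, even if randomized (Theorem 1). For $M=1$, a known channel and no acknowledgments, the infimum of the achievable ratios is $e/(e-1)$ (Theorem 2).
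3. We transfer the guarantees to one broadcast per slot with additive costs satisfying (2) below, the direct lossy version of [1] (Theorem 4). A factor $2$ takes $O(N)$ work per slot. So does a factor $1+\varepsilon$, under bounded loss and polynomial growth.
4. We show that the Whittle index policy of [1] can lose an arbitrarily large factor as $N\to\infty$ (Proposition 1).

## II. System Model

*Broadcast attempts.* The SCSP has $M$ modes. An attempt in mode $m$ fetches a fresh content, costs $K_m>0$ and reaches a random set $R\subseteq\{1,\dots,N\}$ with law $\mu_m$. These sets are independent across attempts. Unless stated otherwise, acknowledgments reveal $R$ at once. A mode can be a power level. It can also be a sensor, in which case a "user" is a user–sensor pair. Let $K=\min_m K_m$.

*Age dynamics.* The ages $a=(a_1,\dots,a_N)$ are initially zero. They all increase by one at the start of each slot $t=1,2,\dots$. A reception sets the receiver's age to zero.

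*Requests and costs.* At the start of slot $t$ the SCSP sees a function $c_t:\mathbb Z_+^N\to[0,\infty)$ that is nondecreasing in each coordinate, with $c_t(0)=0$. The sequence $(c_t)$ is independent of the channel and of the policy. The main example is

$$c_t(a)=\sum_i s_i(t)\,C_i(a_i),\tag{1}$$

where $s_i(t)\in\{0,1\}$ indicates a request and $C_i$ is nondecreasing with $C_i(0)=0$. In [1], $C_i(\tau)$ is the expected version age cost after $\tau$ slots. As there, decisions use elapsed times and not version numbers.

*Actions.* After seeing $c_t$, the SCSP makes any number of attempts and then pays $c_t(a)$. Section V allows only one attempt per slot. Let $J_T(\pi)$ be the expected cost of policy $\pi$ over $T$ slots, and let $J(\pi)=\limsup_T J_T(\pi)/T$. When the $c_t$ are i.i.d., $\theta$ denotes the infimum of $J(\pi)$ over causal policies.

*Competitive ratio.* For a fixed sequence $(c_t)$, let $\mathrm{OPT}_T$ be the infimum of $J_T$ over policies that know the whole sequence and the laws $\mu_m$. These policies learn outcomes only from acknowledgments. A causal policy that does not know $T$ is $\rho$-competitive if always $J_T\le\rho\,\mathrm{OPT}_T+b$, where $b$ depends only on the prices. Our upper bounds have $b=0$.

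*Complexity.* We count real arithmetic operations and treat $M$ as a constant. Sampling $R$, sampling $c_t$ and evaluating $c_t$ each take $O(N)$ operations. Work per slot means its long run average.

## III. Break-Even Policy

### A. With acknowledgments

The policy records age costs on a meter and spends the recorded amount on each mode.

**Algorithm 1.** Keep a meter $Z$, initially $0$. In slot $t$ set $y=0$, and repeat the following while $y<c_t(a)$.

1. Raise $y$ and $Z$ at equal speed until $y=c_t(a)$ or $Z$ reaches a new multiple of some $K_m$.
2. For each $m$ for which $Z$ has reached a new multiple of $K_m$, make one attempt in mode $m$ and update $a$.

Let $Z_t$ be the reading after slot $t$. The age cost paid in slot $t$ is at most $Z_t-Z_{t-1}$, and mode $m$ is used $\lfloor Z_T/K_m\rfloor$ times in $T$ slots. The total cost is thus at most $(M+1)Z_T$. The following lemma shows that the meter is also a lower bound.

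**Lemma 1.** $\mathbb E Z_T\le \mathrm{OPT}_T$.

*Proof.* Fix a policy $\pi$ of finite cost. For each mode draw an independent list $R_{m,1},R_{m,2},\dots$ of i.i.d. outcomes. Algorithm 1 reads each list in order. Let $n_m$ be the number of entries it has read.

Give $\pi$ a pointer $k_m$, initially $0$. At the start of each slot replace $k_m$ by $\max(k_m,n_m)$, and let $\pi$ play the slot first. An attempt of $\pi$ in mode $m$ increases $k_m$ by one and reads $R_{m,k_m}$. Algorithm 1 then plays the slot. Every entry read by $\pi$ is chosen from past information and has not been read before by either policy. Hence both runs have their correct laws.

Call the algorithm *behind* in mode $m$ if $n_m<k_m$. In that case $\pi$ has read entry $n_m+1$, because the entries it skipped have indices at most $n_m$. Each value of $n_m$ lasts for at most $K_m$ units of the meter. So the meter's total gain while behind in mode $m$ is at most what $\pi$ spends on mode $m$.

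Now suppose the algorithm is behind in no mode. It has then used every outcome that $\pi$ has used, in the same slot or later. Therefore $a\le a^\pi$, where $a^\pi$ is the age vector of $\pi$ at the end of the current slot $t$. The meter moves only while $y<c_t(a)\le c_t(a^\pi)$. Its gain at such moments of slot $t$ is therefore at most $c_t(a^\pi)$.

Adding the two contributions shows that $Z_T$ is at most the cost of $\pi$ on every sample path. ∎

**Theorem 1.**

1. *Algorithm 1 is $(M+1)$-competitive.*
2. *For any prices, no randomized policy that is not told the laws $\mu_m$ is $\rho$-competitive with $\rho<M+1$, even for $N=1$.*

*Proof.* Part 1 follows from Lemma 1. See Appendix A for Part 2. ∎

### B. Without acknowledgments

Let $M=1$ and let the channel law be known. A schedule $x$ is a list of attempt slots, with repetitions allowed. Let $\bar c_t(x)$ be its expected age cost in slot $t$.

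We maintain $L$ schedules $x^1,\dots,x^L$, initially empty, with meters $Z^1,\dots,Z^L$. In slot $t$, set $y=0$ once and process $j=1,\dots,L$ in order. While $y<\bar c_t(x^j)$, raise $y$ and $Z^j$ at equal speed. Append $t$ to $x^j$ whenever $Z^j$ reaches a new multiple of $K/L$.

The SCSP follows a single schedule $x^j$, chosen at the outset with probability

$$w_j=\frac{\rho_L\,\beta^{L-j}}{L+1},\qquad\text{where }\beta=\frac{L}{L+1},\quad \rho_L=\frac1{1-\beta^L}.$$

**Theorem 2.** *Suppose that $M=1$, the channel law is known, and neither the SCSP nor the benchmark receives acknowledgments. The above policy is $\rho_L$-competitive, and $\rho_L\to e/(e-1)$ as $L\to\infty$. No policy has a ratio below $e/(e-1)$.*

*Proof.* See Appendix B. ∎

## IV. Near-Optimal Policy

In this section the $c_t$ are i.i.d., all laws are known and acknowledgments are available.

A *refresh* is a rule that makes attempts within one slot until every user has received one. Suppose we have a refresh of expected cost at most $F$ that takes $O(N)$ operations per attempt. Put $\kappa=F/K$. If each user has success probability at least $r$ in some mode, cycling through the modes allows

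$$F=\Big(1+\frac{1+\ln N}{r}\Big)\sum_mK_m,$$

because more than $k$ cycles are needed with probability at most $\min(1,Ne^{-rk})$.

**Theorem 3.** *For $0<\varepsilon\le 1/10$ there is a causal randomized policy with average cost at most $(1+14\varepsilon)\theta$ and work $N\,2^{O(\kappa/\varepsilon^3)}$ per slot. In particular, suppose that the prices are fixed, $N\ge2$, and each user has success probability at least $r$ in some mode. Then the work is $N^{O(1/(r\varepsilon^3))}$.*

We divide time into frames that end with a refresh. A frame may contain arbitrarily many slots, but we arrange that it contains only $O(\kappa/\varepsilon^3)$ decisions. If $c_t\equiv0$ almost surely, never attempting is optimal, so we exclude this case.

### A. Frame length

Put $z=F/\varepsilon$. Let $\sigma$ be the slot in which the meter of Algorithm 1 reaches $z$, and let $H$ be the minimum of two independent copies of $\sigma$. Let $V_t$ be the infimum of $J_t$ over causal policies.

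**Lemma 2.** *We have $V_t\le\theta t$ for all $t$. Moreover, $\mathbb EH<\infty$ and*

$$\theta\,\mathbb EH\ge z/3,\qquad \theta^2\,\mathbb EH^2\le (M+2)^2z^2 .$$

*Proof.* Zero ages are the best starting state. So any policy has expected cost at least $V_t$ in every block of $t$ slots, which gives $V_t\le\theta t$.

Choose an integer $n$ and $\eta>0$ with $\mathbb P(c_t(n,\dots,n)\ge\eta)\ge\eta$. In every block of $n$ slots, with conditional probability at least $\eta$, Algorithm 1 makes an attempt or its meter gains $\eta$. Only boundedly many such blocks can precede $\sigma$. Hence $\mathbb E\sigma<\infty$.

Lemma 1 gives $z\,\mathbb P(\sigma\le t)\le\mathbb EZ_t\le V_t\le\theta t$. Take $t=H$, independent of $\sigma$. By symmetry $\mathbb P(\sigma\le H)\ge1/3$, which proves the first inequality.

Next consider the policy that runs Algorithm 1 until the meter reaches $z$, refreshes in that slot, and starts again. A cycle has expected cost at most $(M+1)z+F\le(M+2)z$. Thus $\theta\,\mathbb E\sigma\le(M+2)z$. Finally, $H^2$ is at most the product of the two copies, so $\mathbb EH^2\le(\mathbb E\sigma)^2$. ∎

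### B. Reducing the number of decisions

Set $\delta=\varepsilon K$ and $B=4(M+2)^2z/\varepsilon$. In each slot draw an independent uniform $U_t\in[0,1)$, and define the rounded cost

$$\hat c_t(a)=\delta\,\lfloor c_t(a)/\delta+U_t\rfloor .$$

It is nondecreasing in $a$. It lies within $\delta$ of $c_t(a)$, and its mean over $U_t$ is $c_t(a)$.

Given $H$, let $Y$ be the total of attempt costs and rounded age costs over $H$ slots, truncated at $B$. Call a policy *lazy* if it attempts only when $\hat c_t(a)>0$.

**Lemma 3.** *The infimum of $\mathbb E[Y\mid H]$ over lazy causal policies is at most $V_H$.*

*Proof.* Let $\pi$ be a causal policy that ignores the $U_t$. Its expected rounded cost is $J_H(\pi)$.

A follower simulates $\pi$ on the observed functions $c_t$, but advances the simulation only while its own $\hat c_t(a)$ is positive. When $\pi$ asks for an attempt, the follower makes it and reports the outcome. The follower ends slot $t$ as soon as $\hat c_t(a)=0$ or the simulation completes slot $t$. After slot $H$, finish the simulation with fresh outcomes.

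The follower is lazy. Its attempts form an initial segment of those of $\pi$, with the same outcomes and no earlier slots. It pays a positive age cost only when it has caught up, and then $a\le a^\pi$. So its rounded cost never exceeds that of $\pi$. ∎

Minimizing $\mathbb E[Y\mid H]$ over lazy policies is an MDP. A state consists of $t$, $a$, $\hat c_t$ and the amount spent, at a moment when $\hat c_t(a)>0$. The $M+1$ actions are to attempt in some mode, or to pay and end the slot. The process stops with terminal cost $Y$ when slot $H$ ends or the amount spent reaches $B$.

Each action costs at least $\delta$, so the number of decisions is at most

$$D=\lceil B/\delta\rceil=O(\kappa/\varepsilon^3).$$

One transition can be simulated with $O(NH)$ operations. The next lemma is a finite horizon form of the method of [13].

**Lemma 4.** *Consider an MDP with $M+1$ actions, at most $D$ decisions and a terminal cost in $[0,1]$. For $0<\eta<1$, there is a randomized policy whose expected cost is within $\eta$ of optimal and which uses $2^{O(D)}\eta^{-O(1)}$ simulated transitions per decision.*

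*Proof.* See Appendix C. ∎

### C. The policy

**Algorithm 2.** Repeat the following frame, starting from zero ages.

1. Draw $H$ by simulating two copies of Algorithm 1 side by side on sampled data.
2. Control the real system with the policy of Lemma 4, applied to $Y/B$ with $\eta=F/B$.
3. If a selected action would bring the amount spent to $B$ or more, *abort*: skip that action, refresh, and end the frame with the current slot.
4. Otherwise refresh in slot $H$, after the planned attempts and before the age cost is charged.

*Proof of Theorem 3.* The frames are i.i.d. By Lemmas 2–4,

$$\mathbb E[Y\mid H]\le\theta H+F .$$

Let $\Lambda\le H$ be the actual frame length. An abort implies $Y=B$. Markov's inequality and Lemma 2 therefore give

$$\mathbb E[H-\Lambda]\le\frac{\theta\,\mathbb EH^2+F\,\mathbb EH}{B}\le\frac{3(M+2)^2z+F}{B}\,\mathbb EH\le\varepsilon\,\mathbb EH .$$

We next undo the rounding. Let $a^-$ be the ages in slot $t$ before any attempt, and put $\xi_t=c_t(a^-)-\hat c_t(a^-)$. Both $a^-$ and the event $\{t\le\Lambda\}$ are determined before $U_t$ is drawn. Since $|\xi_t|\le\delta$ and $\mathbb E\Lambda<\infty$, we have $\mathbb E\sum_{t\le\Lambda}\xi_t=0$.

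In a slot without attempts, the true age cost equals the rounded one plus $\xi_t$. In a slot with attempts, it exceeds the rounded one by at most $\delta\le\xi_t+2\delta$. In the last slot it is $0\le\xi_t+\delta$. At most $Y/K$ attempts precede the refresh. Hence the expected true cost of a frame is at most

$$(1+2\varepsilon)\,\mathbb EY+\delta+F\le(1+2\varepsilon)(\theta\,\mathbb EH+F)+2F .$$

Lemma 2 gives $F=\varepsilon z\le3\varepsilon\theta\,\mathbb EH$. By the renewal reward theorem, the average cost is at most

$$\frac{(1+2\varepsilon)(1+3\varepsilon)+6\varepsilon}{1-\varepsilon}\,\theta\le(1+14\varepsilon)\theta .$$

The expected work per frame is $N\,2^{O(D)}\,\mathbb EH$. Dividing by $\mathbb E\Lambda\ge(1-\varepsilon)\mathbb EH$ completes the proof. ∎

**Remark 1 (Scalability).** Let $M=1$ and suppose the reception sets are nested, as under a common fading state. Reaching the weakest user then reaches everyone, so we may take $\kappa=1/r$ and the work is linear in $N$. In all cases the constants in Theorem 3 are very large. Algorithm 1 is the practical policy.

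## V. One Attempt per Slot

Now let $M=1$ and allow at most one attempt per slot. Costs have the form (1). The request vectors are i.i.d. across slots with $\mathbb P(s_i=1)=q_i$, and $r_i=\mathbb P(i\in R)>0$. The statistics are known. The model of [1] is the case of independent requests and $r_i=1$.

We assume that, for some finite $A$ and all $i$ and $\tau$,

$$\sum_{k\ge1}(1-r_i)^kC_i(\tau+k)\le A\,\big(1+C_i(\tau)\big).\tag{2}$$

This holds if $r_i=1$. It also holds for bounded costs, polynomial costs, and exponential costs with base below $1/(1-r_i)$. Let $J^*$ be the optimal average cost.

### A. Reduction to the model with retransmissions

An idle slot cannot be made up later, so we charge it for its future effect. Define

$$\varphi_i(\tau)=q_i\sum_{k\ge1}(1-r_i)^k\big(C_i(\tau+k)-C_i(k)\big),\qquad G_i(\tau,s)=sC_i(\tau)+\varphi_i(\tau),$$

$$\theta_0=\sum_iq_i\sum_{k\ge1}(1-r_i)^k\big(C_i(k)-C_i(k-1)\big)\ge0 .$$

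We count an evaluation of $C_i$ or $\varphi_i$ as one operation.

The *auxiliary instance* is an instance of Section II. It has an extra user $0$ who receives every attempt, and its age cost is

$$c^{\rm aux}_t(a)=\mathbf 1\{a_0\ge1\}\sum_{i\ge1}r_i\,G_i(a_i,s_i(t)).$$

Write $J^{\rm aux}$ for average costs in this instance and $\theta^{\rm aux}$ for their infimum.

**Lemma 5.**

1. *Every single-attempt policy satisfies $J(\pi)=\theta_0+J^{\rm aux}(\pi)$.*
2. *Every policy for the auxiliary instance can be converted into a single-attempt policy with no larger $J^{\rm aux}$, using $O(N)$ extra work per slot.*

*In particular, $J^*=\theta_0+\theta^{\rm aux}$.*

*Proof.* See Appendix D. ∎

**Theorem 4.** *In the single-attempt model with (2), let $0<\varepsilon<1$.*

1. *There is a policy with average cost at most $2J^*$ and work $O(N)$ per slot.*
2. *If all $r_i\ge r$ and $N\ge2$, there is a policy with average cost at most $(1+\varepsilon)J^*$ and work $N^{O(1/(r\varepsilon^3))}$ per slot.*
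3. *If also $C_i(\lambda\tau)\le\lambda^dC_i(\tau)$ for all $i$ and all positive integers $\lambda,\tau$, the work in Part 2 can be reduced to $O(N)$. The constant depends only on $\varepsilon$, $r$ and $d$.*

*Proof.* For Parts 1 and 2, apply Theorems 1 and 3 to the auxiliary instance and use Lemma 5. See Appendix E for Part 3. ∎

*Example.* Let $C_i(\tau)=w_i\tau$. The policy of Part 1 keeps one counter. In each slot it adds

$$\sum_iw_ia_i\big(r_is_i+(1-r_i)q_i\big)$$

to the counter. If the counter is then at least $K$, the SCSP broadcasts and resets the counter to zero.

### B. Performance of the Whittle index policy

**Proposition 1.** *Consider the reliable model of [1] with $K=N$, $C_i(\tau)=\tau$ and $q_i=q=1/(2k^2)$, where $k$ is a positive integer. The Whittle index policy $\pi_{WI}$ of [1] satisfies*

$$\liminf_{N\to\infty}J(\pi_{WI})/J^*\ge k/4 .$$

*Proof.* By [1, Sec. IV], the policy fetches when the number of requests times $g(\tau)$ exceeds $K$. Here $g(\tau)$ is the price $\lambda$ at which the single user cost

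$$\frac{q\tau(\tau-1)/2+\lambda}{\tau+(1-q)/q}$$

is the same for thresholds $\tau$ and $\tau+1$. Solving gives $g(\tau)=\tau+q\tau(\tau-1)/2$.

Let $\tau_W$ be the least $\tau$ with $qg(\tau)\ge1$. Since $qg(k^2)<5/8$, we have $\tau_W>k^2$. By the law of large numbers, a fetching cycle lasts $\tau_W$ or $\tau_W+1$ slots with probability tending to one. Its length has geometric tails, uniformly for large $N$. By the renewal reward theorem, the age cost per user and slot has lower limit at least $q(\tau_W-1)/2\ge1/4$.

In contrast, fetching every $2k$ slots costs $1/(2k)+q(2k-1)/2<1/k$ per user and slot. ∎

**Remark 2 (Optimality).** The scaling $K=N$ is the one used in the simulations of [1]. A broadcast benefits every user, but the index rule counts the future benefit only for those requesting at that moment. It therefore undervalues that benefit by a factor $q$.

## VI. Conclusion

With i.i.d. requests and bounded loss, the fetching and broadcast problem admits an approximation scheme, although its state contains $N$ coupled ages. With retransmissions and no channel statistics, a break-even rule has the best possible competitive ratio.

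Three questions remain open. We do not know whether the dependence on $r$ can be removed from the scheme. Our single-attempt results cover only one mode. For one mode with a known channel and acknowledgments, we only know that the optimal randomized competitive ratio lies between $e/(e-1)$ and $2$.

## Appendix A: Proof of Theorem 1, Part 2

Take one user and $c_t(a)=\mathbf 1\{a\ge t\}$, so each slot costs $1$ until the first reception. Let a policy be $\rho$-competitive. We may assume $\rho>1$.

In instance $0$ no attempt ever succeeds, and $\mathrm{OPT}_t=t$. Let $S(t)$ be the policy's spending on attempts through slot $t$ in this instance. Then

$$\mathbb ES(t)\le(\rho-1)t+b .$$

Fix $\eta>0$. In instance $m\ge1$ only mode $m$ can succeed, and it does so with probability $1-e^{-\eta K_m}$. Retrying that mode in slot $1$ shows that, for all $T$,

$$\mathrm{OPT}_T\le \frac{K_m}{1-e^{-\eta K_m}}=\frac{1+o(1)}{\eta}\qquad(\eta\to0).$$

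Fix the policy's random seed. Its run in instance $m$ agrees with its run in instance $0$ until the first success. Consider a point of the latter run at which $S_m$ has been spent on mode $m$, and put $S=\sum_mS_m$. Instance $m$ reaches this point with probability $e^{-\eta S_m}$. By convexity, the average of this probability over $m$ is at least $e^{-\eta S/M}$.

Letting $T\to\infty$, the expected cost averaged over $m$ is therefore at least

$$\mathbb E\int_0^{S(\infty)}e^{-\eta x/M}\,dx+\sum_{t\ge1}\mathbb Ee^{-\eta S(t)/M}.$$

Competitiveness makes this quantity finite, which forces $S(\infty)=\infty$ almost surely. The first term is then $M/\eta$. By Jensen's inequality, the second is at least

$$\sum_{t\ge1}e^{-\eta((\rho-1)t+b)/M}=\frac{(1+o(1))M}{\eta(\rho-1)} .$$

Letting $\eta\to0$ gives $M+M/(\rho-1)\le\rho$, that is, $\rho\ge M+1$. ∎

## Appendix B: Proof of Theorem 2

A benchmark without acknowledgments is a mixture of fixed schedules. Fix one such schedule $x^*$, with $n^*$ attempts in the first $T$ slots.

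Keep a queue for each level $j$. Every attempt of $x^*$ joins all queues at the start of its slot. Every attempt appended to $x^j$ removes the head of queue $j$, if there is one.

While queue $j$ is nonempty, $Z^j$ gains at most $K/L$ before the head is removed. Over all levels, these gains total at most $Kn^*$.

While queue $j$ is empty, the attempts of $x^*$ so far are matched to distinct attempts of $x^j$ that are no earlier. Giving matched attempts the same outcome shows that $\bar c_t(x^j)\le\bar c_t(x^*)$. At such moments $Z^j$ moves only while $y<\bar c_t(x^*)$. All levels share $y$, so these gains total at most $\bar c_t(x^*)$ in slot $t$. Hence $\sum_jZ^j\le J_T(x^*)$.

The expected age cost of $x^j$ in a slot is at most the value of $y$ after level $j$ is processed. Its attempts cost at most $LZ^j$. Thus $J_T(x^j)\le\sum_{l\le j}Z^l+LZ^j$, and

$$\sum_jw_jJ_T(x^j)\le\sum_l\Big(\sum_{j\ge l}w_j+Lw_l\Big)Z^l=\rho_L\sum_lZ^l .$$

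The equality uses $\sum_{j\ge l}w_j=\rho_L(1-\beta^{L-l+1})$ and $Lw_l=\rho_L\beta^{L-l+1}$.

For the lower bound, take one reliable user and divide time into phases. In a phase starting at slot $u$, let $c_t(a)=\eta\,\mathbf 1\{a>t-u\}$. Each phase is a separate ski rental problem with rent $\eta$ and purchase price $K$. Its optimal randomized ratio tends to $e/(e-1)$ as $\eta\to0$ [9]. Drawing many phase lengths independently from a worst case distribution makes the constant $b$ negligible. ∎

## Appendix C: Proof of Lemma 4

Let $v(x)$ be the optimal value at state $x$. Let $Q(x,\alpha)=\mathbb Ev(X)$, where $X$ is the next state under action $\alpha$.

Define random estimates as follows, with $\hat v_{-1}\equiv0$. At a terminal state, $\hat v_n$ is the terminal cost for all $n\ge0$. Elsewhere $\hat v_0=0$, and for $n\ge1$ we set $\hat v_n(x)=\min_\alpha\hat Q_n(x,\alpha)$, where

$$\hat Q_n(x,\alpha)=\sum_{l=0}^{n-1}16^{\,l-n}\sum_{k=1}^{16^{\,n-l}}\big[\hat v_l(X_{l,k})-\hat v_{l-1}(X_{l,k})\big].$$

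The $X_{l,k}$ are independent copies of $X$, and every recursive call uses fresh randomness.

Let $e_n(h)$ be the supremum of $\|\hat v_n(x)-v(x)\|_{L^2}$ over states with at most $h$ decisions remaining. We claim that $e_n(h)\le\gamma^h2^{-n}$, where $\gamma=6\sqrt{M+1}$. This is clear if $h=0$ or $n=0$. We use induction on $h$.

The means telescope, so $\mathbb E\hat Q_n=\mathbb E\hat v_{n-1}(X)$. Adding bounds on the bias and on the standard deviations gives

$$\|\hat Q_n-Q\|_{L^2}\le e_{n-1}(h-1)+4^{-n}+\sum_{l=1}^{n-1}4^{\,l-n}\big(e_l(h-1)+e_{l-1}(h-1)\big).$$

By the induction hypothesis, the three terms are at most $2$, $1$ and $3$ times $\gamma^{h-1}2^{-n}$. Taking the maximum over actions costs a factor $\sqrt{M+1}$. Hence $\|\max_\alpha|\hat Q_n-Q|\|_{L^2}\le\gamma^h2^{-n}$, which proves the claim.

At each decision, compute a fresh $\hat Q_n$ and take a minimizing action $\hat\alpha$. Then $\mathbb E[Q(x,\hat\alpha)-v(x)]\le2\gamma^D2^{-n}$. Summing over at most $D$ decisions, the total loss is at most $\eta$ for some $n=O(D+\log(1/\eta))$.

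The number $T_n$ of simulated transitions in one call satisfies $T_{-1}=T_0=0$ and

$$T_n\le(M+1)\sum_{l=0}^{n-1}16^{\,n-l}(1+T_l+T_{l-1}).$$

Induction gives $T_n\le(64(M+1))^n$, as required. ∎

## Appendix D: Proof of Lemma 5

*Part 1.* Let $a$ and $a'$ be the ages at the ends of slots $t-1$ and $t$, and put $\Phi_t=\sum_i\varphi_i(a'_i)$. The age cost of slot $t$ plus $\Phi_t$ equals $\sum_iG_i(a'_i,s_i)$. Since $G_i(0,s)=0$, its mean given the past, the requests and the action is

$$\sum_i(1-r_i)G_i(a_i+1,s_i)+\mathbf 1\{\text{idle}\}\sum_ir_iG_i(a_i+1,s_i).$$

The second term is the auxiliary age cost. Averaged over the requests, the first term is

$$\sum_iq_i\sum_{k\ge1}(1-r_i)^k\big(C_i(a_i+k)-C_i(k-1)\big)=\Phi_{t-1}+\theta_0 .$$

Summing over slots gives

$$J_T(\pi)+\mathbb E\Phi_T=T\theta_0+J^{\rm aux}_T(\pi).\tag{3}$$

As $\Phi_T\ge0$, this shows $J\le\theta_0+J^{\rm aux}$.

For the converse we may assume $J(\pi)<\infty$. Whatever the action, slot $T+1$ has expected age cost at least $\sum_iq_i(1-r_i)\,\mathbb EC_i(a_i)$, where $a$ now denotes the ages after slot $T$. Also, $\varphi_i=0$ when $r_i=1$. So (2) gives $\mathbb E\Phi_T\le A'(1+J_{T+1}-J_T)$, with $A'$ independent of $T$.

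Fix $\eta>0$. Since $J_T=O(T)$, for every large $T$ there is a $T'\in[T,(1+\eta)T]$ at which $J_{T'+1}-J_{T'}$ is bounded independently of $T$. Applying (3) at $T'$ gives

$$T\theta_0+J_T^{\rm aux}\le J_{T'}+O(1).$$

Divide by $T$, let $T\to\infty$, and then let $\eta\to0$.

*Part 2.* Simulate the given policy on the real requests. In real slot $t$, advance the simulation until it asks for an attempt or completes slot $t$. In the first case, make the attempt and report its outcome. In the second case, stay idle.

Each simulated attempt is carried out no earlier and with the same outcome. A slot with an attempt has zero auxiliary age cost. In an idle slot the real system has caught up, so its ages are at most the simulated ones. Its auxiliary cost over any horizon is therefore no larger. ∎

## Appendix E: Proof of Theorem 4, Part 3

Let $\Psi(\tau)=\sum_iq_i(1-r_i)C_i(\tau)$. If $\Psi(1)=0$, the growth condition gives $\Psi\equiv0$. Users with $r_i<1$ then never incur a cost and can be deleted, and Theorem 3 applies with $\kappa=1$.

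Otherwise let $h\ge1$ be the largest integer with $(h-1)\Psi(h)\le K$. A slot $t\ge h$ preceded by $h-1$ idle slots has conditional expected age cost at least $\Psi(h)$. Each attempt removes at most $h-1$ such slots and costs $K\ge(h-1)\Psi(h)$. Together with the maximality of $h$, this gives

$$\Psi(h)\le J^*,\qquad K<h\Psi(h+1)\le2^dhJ^* .\tag{4}$$

Add to the auxiliary instance a fictitious mode that costs $\ell K$ and reaches everybody. This does not increase the optimum, and it allows $\kappa=\ell$. Theorem 3 gives a policy of average cost at most $(1+\varepsilon)\theta^{\rm aux}$ with work $N\,2^{O(\ell/\varepsilon^3)}$.

Run this policy in the auxiliary instance with two changes.

1. Replace each fictitious attempt by $\ell$ ordinary attempts, and report to the policy that everybody was reached.
2. Add an unreported background attempt every $P=h\lceil2^d/\varepsilon\rceil$ slots. By (4), these cost at most $\varepsilon J^*$ per slot.

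Let $b_i$ be the age that user $i$ would have from background attempts alone. It is stochastically at most $P$ times a geometric variable on $\{1,2,\dots\}$ with parameter $r$. For $\tau\ge1$, the growth condition gives

$$\mathbb EG_i(\tau,s_i)\le q_iC_i(\tau)\sum_{k\ge0}(1-r)^k(k+1)^d .$$

Using the growth condition again, $\mathbb EG_i(b_i,s_i)\le A_1q_iC_i(h)$, where $A_1$ depends only on $\varepsilon$, $r$ and $d$.

The true age of user $i$ is always at most $b_i$. It exceeds the reported age only if the user missed all $\ell$ attempts that replaced the latest fictitious one. Given the requests, the reported run and the background outcomes, this has probability at most $(1-r_i)^\ell$. The extra expected age cost per slot is therefore at most

$$\sum_i(1-r_i)^\ell A_1q_iC_i(h)\le(1-r)^{\ell-1}A_1\Psi(h).$$

By (4), this is at most $\varepsilon J^*$ for some $\ell$ that depends only on $\varepsilon$, $r$ and $d$.

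Lemma 5 now gives a single-attempt policy with average cost at most

$$\theta_0+(1+\varepsilon)\theta^{\rm aux}+2\varepsilon J^*\le(1+3\varepsilon)J^*$$

and work $O(N)$ per slot. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎
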